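# Correlating Asynchronous Data Streams: The Cost Of Delay And Overtaking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data streams collected at different sites rarely arrive in step. When $m$ streams of length $n$ are synchronous, their principal eigenvector can be approximated in one pass with memory nearly linear in $m$, provided the ratio $R$ of the two largest eigenvalues is at least polylogarithmic. We ask how much of this survives a mild form of asynchrony. There are $g$ sites, each reports its values once and in time order, and none gets more than $L$ steps ahead of another.

For constant accuracy and success probability, the answer depends on how $R$ compares with the number of sites. If $R\ge Cg\log^2(mn)$, then $\tilde O(m)$ bits suffice for any lag. If $R\le cg$ and the sites have equal sizes, every one-pass algorithm needs $\Omega(m\min(L,m/R)/R^3)$ bits, already for $n=m$. Thus, with unrestricted lag and one stream per site, near-linear memory requires a ratio polynomial in $m$.

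The lower bound relies on sites overtaking one another. If the sites report every time step in the same order, we give an algorithm that uses $\tilde O(m+L)$ bits for any number of sites, once $R\ge C\log^{14}(mn)$. Resynchronizing the streams would take about $mL$ bits.

**Categories and Subject Descriptors**

F.2.1 [Analysis of Algorithms]: Computations on Matrices

**Keywords**

Principal Component Analysis, Asynchronous Streams, Space Lower Bounds

## 1. INTRODUCTION

Routers, sensors and other monitoring devices send their measurements over separate links. Each link may preserve order, but the links are delayed by different and changing amounts. Readings taken at the same instant therefore reach the collector at different times. This matters for correlation, which is computed from products of simultaneous readings. The usual remedy is to buffer early readings until the late ones arrive, which takes $mL$ words for $m$ streams and lag $L$.

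Guha, Gunopulos and Koudas [8] set out to find the strongest linear correlation among many streams in memory nearly linear in $m$, for synchronous and asynchronous streams alike, assuming well separated eigenvalues. Price and Xun [14] achieved this for synchronous streams with a polylogarithmic eigenvalue ratio $R$. Their algorithm needs all readings of a time step together.

In this paper we study the asynchronous half of the question. Our results concern one pass, worst-case data, and constant accuracy and success probability.

- **The required ratio grows linearly with the number of sites.** With $g$ sites and $R\ge Cg\log^2(mn)$, memory $\tilde O(m)$ suffices (Theorem 3). With equal sites and $R\le cg$, every algorithm needs $\Omega(m\min(L,m/R)/R^3)$ bits (Theorem 2). For $n=m$, unrestricted lag and $g=m^{o(1)}$, the memory jumps from $m^{2-o(1)}$ to $\tilde O(m)$ between these two values of $R$.
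- **Buffering can be optimal.** Suppose $L\le m=n$, the sites are equal, and $R$ is polylogarithmic with $C\log^2 m\le R\le cg$. Then the memory required is $\tilde\Theta(mL)$.
- **Delay without overtaking is cheap.** Suppose the sites report each time step in the same order, as they do under constant latencies. Then $\tilde O(m+L)$ bits suffice for any $g$, once $R\ge C\log^{14}(mn)$ (Theorem 4).

The lower bound makes no assumption on the form of the algorithm. It uses no deletions or revisions, and the arrival schedule is known in advance.

## 2. BACKGROUND AND DEFINITIONS

### 2.1 Data Stream Models

The streams are the rows of a nonzero $m\times n$ integer matrix $A$, whose columns are time steps. The dimensions are known, and entries have magnitude at most $(mn)^2$. Any larger fixed power would change only constants. The notation $\tilde O$ hides powers of $\log(mn)$.

The rows are partitioned among $g$ *sites*. A *record* contains the values of one site at one time step, labelled by site and time.

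**DEFINITION 1 (SCHEDULES).** *A schedule is an ordering of the $gn$ records in which each site's records appear in time order. It has lag at most $L$ if, in every prefix, the numbers of records from any two sites differ by at most $L$. It is overtaking-free if the sites can be ranked so that the records of every time step arrive in order of rank.*

Synchronous streams are the case $g=1$. Every schedule is a special case of the asynchronous model of [8], which also allows arbitrary order and repeated modification of an entry.

The matrix and schedule are fixed before the algorithm draws its random bits. Memory is the number $s\ge1$ of bits kept between records. For the lower bound, computation and random bits are free.

### 2.2 Correlations and Spectral Ratio

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. The *principal eigenvector* $u$ is the top unit eigenvector of $AA^T$, and the *spectral ratio* is $\sigma_1^2/\sigma_2^2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Angles are measured between lines.

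**DEFINITION 2 (ACCURACY).** *An algorithm is $\epsilon$-accurate at ratio $R$ if, on every input of spectral ratio at least $R$, it returns a unit vector $\hat u$ with $\sin^2\angle(\hat u,u)\le\epsilon$ with probability at least $1-\epsilon$.*

Throughout, $\epsilon\in(0,1)$ is fixed and constants may depend on it. We use the following standard perturbation bound several times.

**LEMMA 1.** *Let $M=ab^T+E$ with $a,b\ne0$ and $\|E\|\le\tau\|a\|\|b\|$. The angle between $a$ and a principal eigenvector of $M$ has sine at most $2\tau$. If $\tau\le1/2$, the spectral ratio of $M$ is at least $1/(4\tau^2)$.*

*Proof.* We may assume $\tau\le1/2$ and $\|a\|\|b\|=1$. Then $\sigma_1(M)\ge1-\tau$ and $\sigma_2(M)\le\tau$. The top singular vectors satisfy $\sigma_1u_1=a\langle b,v_1\rangle+Ev_1$. Project this identity orthogonally to $a$. ∎

### 2.3 Earlier Bounds

The synchronous result, based on Oja's iteration [13], is the following.

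**THEOREM 1 (PRICE AND XUN [14, Theorem 1.2]).** *Suppose $n$ vectors in $\mathbb R^d$ with $b$-bit entries, $b>\log(dn)$, arrive one at a time and have spectral ratio $R\ge C\log n\log d$. With $O(b^2d)$ bits one can return, with high probability, a unit vector whose squared sine with the principal eigenvector is $O(\log d/R+d^{-9})$.*

For bounded $d$ one can store the Gram matrix instead. Hence $d\le m$ synchronous streams admit an $\epsilon$-accurate algorithm at ratio $C\log^2(mn)$ with $\tilde O(d)$ bits. Kacham and Woodruff [10] refine the ratio and treat random order.

Linear sketches handle every arrival order [3, 5], but their Frobenius guarantees cost about $m^2/R$ words here (see [14]). Lower bounds of order $m^2/R^2$ are known for linear sketches [12] and mergeable summaries [14]. They do not cover general algorithms, and Theorem 1 beats them. The general lower bound in [14] applies only to error $O(1/R^2)$.

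Lemmas 2 and 3 of [8] state that a random projection to logarithmically many columns suffices under constant separation. By the bound for mergeable summaries, this cannot hold for all matrices. The Johnson–Lindenstrauss lemma protects vectors fixed in advance, whereas the principal eigenvector of a sketch depends on the projection. The sketch of [8] will nevertheless supply the last step of our algorithms.

Our lower bound uses Fisher information under communication constraints, in the spirit of Barnes, Han and Özgür [2], and the integration by parts behind the van Trees inequality [7]. Communication bounds for estimating correlations appear in [9, 16]. The difficulty of working with a matrix without its transpose is studied in a query model in [4]. We show that changing delays impose a comparable restriction on every streaming algorithm.

## 3. THE COST OF OVERTAKING

**THEOREM 2.** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $n=m$, let the sizes of the $g\le m$ sites differ by at most one, let $L\ge1$ be an integer, and let $1<R\le cg$. There is a schedule of lag at most $L$ on which every one-pass algorithm that is $\epsilon$-accurate at ratio $R$ uses at least*
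$$c\,\frac{m\min(L,m/R)}{R^3}$$
*bits.*

We split a signal into three shares, each of which alone is pure noise. The correlations between shares are governed by a matrix $T$. Its symmetric part is the signal, and its larger antisymmetric part is a random mask.

Informally, messages passed from earlier shares to later ones allow multiplication by $T$. Removing the mask would also require $T^T$. We first prove that this obstructs every protocol, and then distribute the shares among sites.

### 3.1 Three Shares

Fix a dimension $r$ and parameters $0<\delta\le1/32$ and $0<\eta^2\le1/3$. For $T\in\mathbb R^{r\times r}$ define
$$
\Sigma(T)=\begin{pmatrix}
(1+\eta^2)I&-(I+T)^T&T^T\\
-(I+T)&(2+\eta^2)I&-(I+T)^T\\
T&-(I+T)&(1+\eta^2)I
\end{pmatrix}.
$$
Call $(K,z)$ *admissible* if $K=-K^T$, $\|K\|\le3/8$ and $\|z\|\le2$. For such a pair put
$$T=K-\delta zz^T,$$
so that $\|T\|\le1/2$.

Let $b,b'$ be jointly Gaussian, each standard in $\mathbb R^r$, with $\mathbb E[b'b^T]=T$. Let $\xi\in\mathbb R$ and $\zeta_1,\zeta_2,\zeta_3\in\mathbb R^r$ be further independent standard Gaussians. The shares are
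$$
x_1=-b+\eta\zeta_1,\qquad x_2=b+b'+\sqrt{2\delta}\,\xi z+\eta\zeta_2,\qquad x_3=-b'+\eta\zeta_3. \tag{1}
$$
Since $T+T^T=-2\delta zz^T$, their joint covariance is $\Sigma(T)$. Both $b$ and $b'$ cancel in their sum.

For $y=(y_1,y_2,y_3)$ put $e(y)=\|y_2-y_1\|^2+\|y_2-y_3\|^2$. Then
$$
y^T\Sigma(T)y\ge\tfrac12e(y)+2\delta\langle z,y_2\rangle^2+\eta^2\|y\|^2,
\qquad
\sum_{\theta=1}^3\langle z,y_\theta\rangle^2\le5\langle z,y_2\rangle^2+8e(y).
$$
Consequently $D=\frac{\eta^2}{2}I+\frac\delta3zz^T$ satisfies
$$
\Sigma(T)\succ I_3\otimes D,\qquad z^TD^{-1}z\le3/\delta,\qquad\|D^{-1}\|\le2/\eta^2. \tag{2}
$$

Consider a game with $B$ rounds. Each round has three new players and a prescribed number of independent samples from $N(0,\Sigma(T))$. Player $\theta$ of the round holds the matrix whose columns are the shares $x_\theta$ of these samples.

The players speak once each, round by round and in the order $1,2,3$. Each sends $s$ bits, determined by its own input and all earlier messages. Let $\Pi$ be the transcript, and put
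$$P_T(\pi)=\Pr[\Pi=\pi],\qquad\Psi=\nabla_T\log P_T(\Pi)\in\mathbb R^{r\times r}.$$
Near an admissible $T$, the covariance is positive definite. Thus $P_T$ is smooth there and its support does not depend on $T$. We consider only transcripts in this support.

### 3.2 What One-Way Messages Reveal

The next lemma bounds $\Psi^Tz$. The order of speaking is what distinguishes this vector from $\Psi z$.

**LEMMA 2.** *For every protocol and every admissible $(K,z)$,*
$$\mathbb E\|\Psi^Tz\|^2\le\frac{25Bs}{\delta\eta^2}.$$

*Proof.* Number the players $j=1,\dots,3B$. By (2), we can write their inputs as $Y_j+Z_j$, where the $Z_j$ have independent $N(0,D)$ columns and are independent of each other and of $Y=(Y_j)$. Each sample of $Y$ has covariance $\Sigma(T)-I_3\otimes D$. We hold $D$ fixed when differentiating in $T$.

Let $p_j^\pi(y)$ be the probability, over $Z_j$, that player $j$ sends $\pi_j$ on input $y+Z_j$ after messages $\pi_{<j}$. This function is positive and smooth with bounded derivatives, and
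$$\Pr[\Pi=\pi\mid Y]=\prod_jp_j^\pi(Y_j).$$
Let $\mathcal F_j$ be generated by $Y$ and the first $j$ messages. Differentiating the Gaussian density gives
$$\ell_j:=\nabla\log p_j^\Pi(Y_j)=D^{-1}\mathbb E[Z_j\mid\mathcal F_j].$$
The matrix $Z_j$ is independent of $\mathcal F_{j-1}$. Hence, for every $\mathcal F_{j-1}$-measurable matrix $M$,
$$
\mathbb E[\ell_j\mid\mathcal F_{j-1}]=0,\qquad
\mathbb E[\langle\ell_j,M\rangle^2\mid\mathcal F_{j-1}]\le\operatorname{tr}(M^TD^{-1}M). \tag{3}
$$

Suppose a standard Gaussian vector $\Gamma$ has conditional mean $w$ on an event of probability $p$. Jensen's inequality applied to $e^{\langle w,\Gamma\rangle}$ gives $e^{\|w\|^2}\le e^{\|w\|^2/2}/p$, so $\|w\|^2\le2\ln(1/p)$. Apply this to $D^{-1/2}Z_j$, conditionally on $\mathcal F_{j-1}$, and average over the at most $2^s$ messages. We obtain
$$\mathbb E\|\ell_j\|_F^2\le2\ln2\cdot s\,\|D^{-1}\|. \tag{4}$$

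Now move $T$ in a direction $\Delta$. By the Gaussian interpolation formula [15], the derivative of $\mathbb EF(Y)$ under a covariance change $\dot\Sigma$ is $\frac12\sum_{k,l}\dot\Sigma_{kl}\,\mathbb E\,\partial_k\partial_lF(Y)$. Here the diagonal blocks do not change. The blocks $(2,1),(3,1),(3,2)$ change by $-\Delta,\Delta,-\Delta$. Taking $F=\prod_jp_j^\pi$ and dividing by $P_T(\pi)$ gives
$$
\langle\Psi,\Delta\rangle=\mathbb E\Big[\sum_j\langle\ell_j,\Delta V_j\rangle\ \Big|\ \Pi\Big], \tag{5}
$$
where, for a round with players $j,j+1,j+2$,
$$V_j=0,\qquad V_{j+1}=-\ell_j,\qquad V_{j+2}=\ell_j-\ell_{j+1}.$$

Each $V_j$ is $\mathcal F_{j-1}$-measurable, so the summands in (5) are martingale differences. Take $\Delta=ze_i^T$, where $e_i$ is a coordinate vector. Jensen's inequality and (3) give
$$\mathbb E(z^T\Psi e_i)^2\le(z^TD^{-1}z)\sum_j\mathbb E\|V_j^Te_i\|^2.$$
Sum over $i$. The $\ell_j$ are orthogonal in $L^2$, so (2) and (4) bound the result by
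$$\frac3\delta\cdot3B\cdot\frac{4s\ln2}{\eta^2}\le\frac{25Bs}{\delta\eta^2}.\qquad∎$$

Moving $z$ in a direction $w$ changes $T$ by $-\delta(zw^T+wz^T)$. Lemma 2 controls only the first term. We eliminate the second by moving the mask $K$ at the same time.

Draw $z\sim N(0,I/r)$. Independently, draw the entries of $K$ above the diagonal from $N(0,1/(256r))$. Their joint density $f$ is proportional to $\exp(-r\|z\|^2/2-64r\|K\|_F^2)$.

To stay among admissible pairs we use the cutoff $\chi=\chi_1(\|K\|)\chi_2(\|z\|)$. The function $\chi_1$ equals one on $[0,1/4]$ and falls linearly to zero at $3/8$. The function $\chi_2$ equals one on $[0,3/2]$ and falls linearly to zero at $2$. Both vanish thereafter.

**LEMMA 3.** *For every estimator $w=w(\Pi)$ with $\|w\|\le1$,*
$$\mathbb E[\chi\langle w,z\rangle^2]\le\frac{14}r+10^5\delta^2+\frac{200\,\delta Bs}{\eta^2r^2}.$$

*Proof.* Fix $\pi$ and let $w=w(\pi)$. A dot denotes differentiation along the divergence-free vector field
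$$\dot z=w,\qquad\dot K=\delta(wz^T-zw^T).$$
Along this field,
$$
\dot T=-2\delta zw^T,\qquad \dot f/f=-r\langle w,z\rangle-256r\delta\,w^TKz,\qquad|\dot\chi|\le2+32\delta\le3.
$$
The function $\langle w,z\rangle\chi P_T(\pi)f$ is Lipschitz and compactly supported, so its derivative integrates to zero.

Sum this identity over $\pi$, and write $J=\mathbb E[\chi\langle w,z\rangle^2]$. Then
$$
rJ=\mathbb E\big[\chi\|w\|^2+\langle w,z\rangle\dot\chi\big]
-2\delta\,\mathbb E\big[\chi\langle w,z\rangle z^T\Psi w\big]
-256r\delta\,\mathbb E\big[\chi\langle w,z\rangle w^TKz\big].
$$
The first expectation is at most $7$. On admissible pairs, $|w^TKz|\le3/4$. Cauchy–Schwarz and Lemma 2 therefore give
$$J\le\frac7r+\beta\sqrt J,\qquad\beta=192\delta+\frac{10\sqrt{\delta Bs}}{\eta r}.$$
Hence $J\le14/r+\beta^2$, which implies the claim. ∎

### 3.3 From Shares to Streams

We give each share to a third of the sites and change the thirds from one period to the next. The signal accumulates over all periods. The noise $b,b'$ of different periods falls in orthogonal subspaces and does not accumulate.

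*Proof of Theorem 2.* Put $\gamma=1-\epsilon$ and $\delta=\gamma/4000$. Let $G=3^\kappa$ be the least power of three with $G\ge10^6R/(\delta\gamma)$, and set $\eta^2=1/G$. Then $G=\Theta(R)$, and $G\le g$ if $c$ is small.

Divide the sites into $G$ groups of at least $\lfloor g/G\rfloor$ sites. In each group use
$$r=\lfloor g/G\rfloor\lfloor m/g\rfloor\ge m/(4G)$$
streams, and set the others to zero. We may assume $r\ge C_0G$ for a large constant $C_0$. Otherwise $m=O(R^2)$, and the claimed bound is at most one for small $c$.

**The schedule.** Index the groups by $y\in\mathbb F_3^\kappa$. Choose one nonzero vector $a$ from each of the $(G-1)/2$ lines through the origin. Each $a$ receives a period of $r$ time steps. In that period, group $y$ belongs to class $\theta\in\{1,2,3\}$ if $\langle a,y\rangle\equiv\theta\pmod3$.

Cut each period into $\lceil r/L\rceil$ rounds of at most $L$ steps. In a round, class 1 delivers all its records, then class 2, then class 3. The lag is at most $L$, and the number of rounds is
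$$B\le Gr/\min(L,r).$$
The periods use $n'=r(G-1)/2\le m$ steps. The remaining columns are zero and are delivered one step at a time.

**The data.** Draw $(K,z)$ from $f$. If the pair is admissible, draw fresh shares (1) at each of the $n'$ steps and give $x_\theta$ to every group in class $\theta$. Round the entries to multiples of $1/m$ and clip them to $[-m,m]$. Multiplication by $m$ then gives a legal input. We work before this scaling and omit zero rows and columns.

Let $\mathbf 1_{a,\theta}\in\mathbb R^G$ be the indicator of class $\theta$. Before rounding, a column in period $a$ equals
$$
\mathbf 1\otimes\frac{x_1+x_2+x_3}3+\sum_{\theta}\Big(\mathbf 1_{a,\theta}-\frac{\mathbf 1}3\Big)\otimes x_\theta .
$$
The unrounded matrix is therefore
$$
\frac{\sqrt{2\delta}}3(\mathbf 1\otimes z)\xi^T+\frac\eta{\sqrt3}\,\mathbf 1\otimes\Gamma+\big[(H_a\otimes I)X_a\big]_a. \tag{6}
$$
Here $\xi\in\mathbb R^{n'}$ and $\Gamma\in\mathbb R^{r\times n'}$ are standard Gaussian. The matrix $X_a\in\mathbb R^{3r\times r}$ holds the shares of period $a$, and $H_a$ has the three centered indicators as columns. The brackets denote concatenation over periods.

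We have $\|H_a\|\le\sqrt{G/3}$. For distinct chosen $a,a'$, the pair $(\langle a,y\rangle,\langle a',y\rangle)$ is uniform on $\mathbb F_3^2$, so $H_a^TH_{a'}=0$. The last term of (6) thus has norm at most $\sqrt{G/3}\max_a\|X_a\|$.

Call the draw *good* if
$$
\|K\|\le\tfrac14,\quad\tfrac12\le\|z\|\le\tfrac32,\quad\|\xi\|\ge\tfrac12\sqrt{n'},\quad\|\Gamma\|\le3\sqrt{n'},\quad\max_a\|X_a\|\le9\sqrt r.
$$
A standard Gaussian $k\times l$ matrix has norm above $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$ [6]. Also $\|\Sigma(T)\|\le4+3\eta^2\le5$. With concentration of Gaussian vector norms, these facts show that the draw is good with probability $1-O(G)e^{-\Omega(r)}\ge1/2$.

On a good draw, $\chi=1$ and the first term of (6) has norm at least $G\sqrt{\delta r}/15$. The other two terms, together with the rounding error of norm at most $1/2$, have total norm at most $7\sqrt{Gr}$. No clipping occurs. Lemma 1 applies with
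$$\tau=\frac{105}{\sqrt{\delta G}}\le\frac16\sqrt{\frac\gamma R}.$$
So the spectral ratio is at least $R$. Moreover, up to sign, $u$ is within distance $2\sqrt2\,\tau\le\sqrt\gamma/2$ of $(\mathbf 1\otimes z)/(\sqrt G\|z\|)$.

**The protocol.** Fix the random bits of an algorithm with $s$ bits of memory. Each player can produce its class's records from its own shares, run the algorithm on them, and send the memory state. The output $\hat u$ is then a function of the transcript.

Let $\hat u_y\in\mathbb R^r$ be the part of $\hat u$ in group $y$, and set $w=G^{-1/2}\sum_y\hat u_y$. Then $\|w\|\le1$. If the draw is good and $\langle\hat u,u\rangle^2\ge\gamma$, then $\langle w,z\rangle^2\ge\gamma/16$. Over the draw and the random bits, this happens with probability at least $\gamma/2$.

Averaging Lemma 3 over the random bits gives
$$\frac{\gamma^2}{32}\le\frac{14}r+\frac{\gamma^2}{160}+\frac{200\,\delta GBs}{r^2}.$$
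For large $C_0$ we have $14/r\le\gamma^2/160$. Hence
$$
s=\Omega\Big(\frac{r^2}{GB}\Big)=\Omega\Big(\frac{r\min(L,r)}{G^2}\Big)=\Omega\Big(\frac{m\min(L,m/R)}{R^3}\Big).\qquad∎
$$

### 3.4 Discussion

With $g=L=m$, Theorem 2 gives $\Omega(m^2/R^4)$ bits. Near-linear memory then requires $R=\tilde\Omega(m^{1/4})$, compared with $O(\log^2m)$ for synchronous streams. The schedule changes its division into early, middle and late sites only $O(R)$ times.

The bound also applies to sliding windows of $m$ steps, since the entire instance fits in one window.

## 4. THE STITCH AND CHAINSVD ALGORITHMS

Our two main algorithms first find the direction of $u$ on separate sets of streams. They then use a random projection to recover the relative signs and weights of these pieces.

In the analysis we scale so that $\sigma_1=1$ and write
$$A=uv^T+N,\qquad\|v\|=1,\qquad\|N\|\le\nu:=R^{-1/2}.$$
A subscript $I$ restricts a vector or matrix to the rows in $I$. Set $\alpha=\epsilon/100$, $p=\lceil8/\alpha^2\rceil$ and $k_0=\lceil\log_2(m^2/\alpha)\rceil$.

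### 4.1 Stitching Local Correlations

Let $S\in\{\pm p^{-1/2}\}^{n\times p}$ have unbiased, $2k_0$-wise independent entries. As in [1, 8], the product $AS$ can be maintained under any schedule in $\tilde O(m)$ bits.

For a fixed unit vector $b$, the variable $\|S^Tb\|^2$ has mean one and variance at most $2/p$. By Khintchine's inequality and convexity, its $k_0$-th moment is at most $(2k_0)^{k_0}$. Hence
$$
\Pr[\|S^Tb\|^2<\tfrac12]\le\alpha^2,\qquad\Pr[\|S^Tb\|^2>4k_0]\le\alpha/m^2. \tag{7}
$$

Suppose we have at most $m^2$ sets $I$ of rows, each with a unit *candidate* $w_I$ supported in $I$. A *selection* is a matrix $W$ whose columns are at most $Q$ candidates with pairwise disjoint sets. Procedure STITCH finds the selection $\hat W$ that maximizes $\|W^TAS\|_F$ and returns the principal eigenvector of $\hat W\hat W^TAS$.

**LEMMA 4.** *Suppose the candidates are independent of $S$, some selection has $\|W^Tu\|^2\ge1-\alpha$, and $R\ge4k_0Q/\alpha^2$. With probability at least $1-2\alpha$, STITCH returns $\hat u$ with $\sin^2\angle(\hat u,u)\le\epsilon$.*

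*Proof.* Let $b=S^Tv$. By (7), with the stated probability, $\|b\|^2\ge1/2$ and $\|w_I^TNS\|^2\le4k_0\nu^2$ for every candidate. Every selection then has $\|W^TNS\|_F\le\alpha$. Maximality gives
$$\|\hat W^Tu\|\ge\sqrt{1-\alpha}-2\alpha/\|b\|\ge1-4\alpha.$$
Thus $\hat W\hat W^TAS$ differs from $ub^T$ in norm by at most $\sqrt{8\alpha}\,\|b\|+\alpha\le5\sqrt\alpha\,\|b\|$. Apply Lemma 1. ∎

This already matches the dependence on $g$ in Theorem 2, up to logarithms.

**THEOREM 3.** *Fix $\epsilon\in(0,1)$. For any partition into $g$ sites, there are $\epsilon$-accurate one-pass algorithms at ratio $R$ that use*

*(a) $\tilde O(m)$ bits on every schedule, if $R\ge Cg\log^2(mn)$;*

*(b) $\tilde O(m+mL/R)$ bits on every schedule of lag at most $L$, if $R\ge C\log^2(mn)$.*

*Proof.* (a) Run an $\alpha^2$-accurate synchronous algorithm on each site $I$ separately. Let $w_I$ be its output, or an arbitrary unit vector if it gives none. The total memory is $\tilde O(m)$.

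Sites with $\|u_I\|^2<\alpha^2/g$ carry total squared mass at most $\alpha^2$. For any other site, apply Lemma 1 to $A_I=u_Iv^T+N_I$. Its ratio is at least $\alpha^2R/(4g)$, and for large $C$ its principal eigenvector has sine at most $\alpha$ with $u_I$. Therefore $\mathbb E\sin^2\angle(w_I,u_I)\le5\alpha^2$.

The selection of all $g$ candidates thus has $\mathbb E[1-\|W^Tu\|^2]\le6\alpha^2$. Markov's inequality and Lemma 4 with $Q=g$ bound the failure probability by $8\alpha\le\epsilon$.

(b) Cut time into blocks of $h=\min(n,\lfloor R/(C\log^2(mn))\rfloor)$ steps. Multiply each block of columns by the corresponding rows of $S$, reducing it to $p$ columns. At most $L/h+2$ blocks are in progress at any time. Pass completed blocks to an $\alpha^2$-accurate synchronous algorithm.

That algorithm sees $A\hat S$, where $\hat S$ is block diagonal and $\|\hat S\|\le\sqrt h$. The variable $\|\hat S^Tv\|^2$ has mean one and variance at most $2/p$, so it is at least $1/2$ with probability at least $1-\alpha^2$. Lemma 1 with $\tau=\sqrt{2h/R}$ then gives the required ratio and accuracy for large $C$. ∎

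### 4.2 Streams Without Overtaking

When $g$ is much larger than $R$, a site's own data need not reveal the correlation. A fixed ranking lets the sites work together.

Number the rows by the rank of their sites, which is revealed by the records of the first time step. Process each record in row order. Entry $(i,t)$ is then processed after both $(i-1,t)$ and $(i,t-1)$.

Algorithm CHAINSVD, shown in Figure 1, runs $q=\lceil\log_2m\rceil+1$ steps of the power method at once. Each step uses whatever the preceding step has accumulated so far. We assume $m\ge2$ and set $\lambda=\alpha^6/q^2$.

```
Algorithm CHAINSVD {
  x[0][i] = independent random signs in {-1,+1}^p, for each row i
  all other x[k][i] and y[k][t] are zero vectors of length p
  On entry (i, t) with value a {
    update the sketch AS
    for (k = 1; k <= q; k++) {
      y[k][t] += a * x[k-1][i]
      x[k][i] += a * y[k][t]
    }
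    if (i == m) discard y[1..q][t]
  }
  At the end of the streams {
    X = the m-by-p matrix with rows x[q][i]
    for an interval I of rows, w_I = principal eigenvector of X_I
    return STITCH on these candidates, with Q = floor(3 / lambda)
  }
}
```
**Figure 1: Algorithm CHAINSVD for overtaking-free schedules**

Let $X^{(0)}$ be the initial sign matrix. Induction on $k$ shows that $X=\Phi(A)X^{(0)}$, where
$$
\Phi(A)_{i_q,i_0}=\sum_{i_0\le i_1\le\dots\le i_q}\ \sum_{t_1\le\dots\le t_q}\ \prod_{k=1}^qA_{i_{k-1}t_k}A_{i_kt_k}. \tag{8}
$$
The indices $i_0,i_q$ are fixed in this sum. Without the order constraints, (8) would be $(AA^T)^q$. With them it need not be close to rank one, but we show that its restrictions to short intervals are.

Put $\mu_i=u_i^2$ and $\mu(I)=\sum_{i\in I}\mu_i$. Let $\Lambda=1+\ln\max(m,n)$.

**LEMMA 5.** *Let $I$ be an interval with last row $b$, and let $U=\mu([1,b])>0$. Suppose $\rho:=2q^3\Lambda^2\nu/U\le1/4$. Then there is a vector $\phi\ne0$ with*
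$$
\|\Phi(A)_I-u_I\phi^T\|_F\le\frac{q^2\mu(I)^{3/2}+4q^4\Lambda^2\nu}{U^2}\,\|\phi\|.
$$

*Proof.* Only the first $b$ rows of $A$ affect $\Phi(A)_I$, so we restrict to them.

For a set $J$ of rows, let $h_k(J)$ be the sum of $\mu_{i_1}\cdots\mu_{i_k}$ over nondecreasing $k$-tuples in $J$, with $h_0=1$. Write $h_k=h_k([1,b])$. Define $h'_k$ in the same way from the weights $v_t^2$ of all time steps.

Inserting an element into a sorted $(k-1)$-tuple produces each sorted $k$-tuple at most $k$ times. Hence
$$h_{k-1}\le(q/U)h_k,\qquad h'_{k-1}\le qh'_k\qquad(1\le k\le q). \tag{9}$$
In particular, $H:=h_qh'_q>0$.

**The signal.** By (8),
$$\Phi(uv^T)_{i,i_0}=u_iu_{i_0}h_{q-1}([i_0,i])\,h'_q.$$
Define $\phi_{i_0}=u_{i_0}h_{q-1}([i_0,b])\,h'_q$. Then $\langle\phi,u\rangle=H$, so $\|\phi\|\ge H$.

For $i\in I$, every tuple counted in $h_{q-1}([i_0,b])-h_{q-1}([i_0,i])$ ends in $I$. This difference therefore lies between zero and $\mu(I)h_{q-2}$. By (9),
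$$\|\Phi(uv^T)_I-u_I\phi^T\|_F\le\mu(I)^{3/2}(q/U)^2H. \tag{10}$$

**The noise.** Substitute $A=uv^T+N$ in the $2q$ factors of (8). Consider a term in which a given set of $j\ge1$ factors comes from $N$. *Mark* the indices $i_0,i_q$ and every index occurring in one of these factors. At most $j+2$ row indices are marked, and between one and $j$ time indices are marked.

Fix the values of the unmarked indices. The remaining sum vanishes unless the unmarked rows, and likewise the unmarked times, are nondecreasing. Each unmarked index occurs in two signal factors and contributes a weight $\mu_i$ or $v_t^2$. There are at least $q-1-j$ unmarked rows and $q-j$ unmarked times. By (9), the total weight of all choices is at most
$$(q/U)^{j+1}q^jH. \tag{11}$$

It remains to sum over the marked indices. An order constraint between a marked and an unmarked index confines the marked one to an interval. At most $2j$ of the constraints in (8) join two marked indices. We treat these by the classical Fourier bound for triangular truncation (see [11]). For $1\le l,l'\le d:=\max(m,n)$,
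$$
\mathbf 1[l\le l']=\int_0^1\psi(\omega)e^{2\pi\mathrm i\omega l}e^{-2\pi\mathrm i\omega l'}\,d\omega,\qquad
\psi(\omega)=\sum_{k=0}^{d-1}e^{2\pi\mathrm ik\omega},\qquad\int_0^1|\psi|\le\Lambda.
$$

Once the integration variables are fixed, all constraints have become multipliers of modulus at most one, each depending on a single marked index. The sum over marked indices other than $i_0,i_q$ is then an ordinary matrix product. Its factors are diagonal contractions, $j$ copies of $N$ or $N^T$, and one rank-one matrix of norm at most one for each maximal run of signal factors.

If $j<2q$, a rank-one factor is present, and the product has Frobenius norm at most $\nu^j$. If $j=2q$, its Frobenius norm is at most $\sqrt m\,\nu^{2q}$. The integrals cost a factor of at most $\Lambda^{2j}$, and there are at most $(2q)^j$ choices of the noise factors. Using (11),
$$
\|\Phi(A)_I-\Phi(uv^T)_I\|_F\le\frac{qH}U\Big(\sum_{j\ge1}\rho^j+\sqrt m\,\rho^{2q}\Big)\le\frac{2q\rho H}U.
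$$
Add (10) and use $H\le\|\phi\|$. ∎

The logarithmic losses are paid only for noise factors. This is why a polylogarithmic ratio suffices, although the product has logarithmically many factors.

**THEOREM 4.** *Fix $\epsilon\in(0,1)$. For any number of sites and any overtaking-free schedule of lag at most $L$, CHAINSVD uses $\tilde O(m+L)$ bits and is $\epsilon$-accurate at ratio $C\log^{14}(mn)$.*

*Proof.* For large $C$ we have $\nu\le\alpha^{10}/(4q^5\Lambda^2)$, and the ratio condition of Lemma 4 holds.

Partition the rows greedily into maximal intervals of mass at most $\lambda$, making each heavier row a singleton. Any two consecutive intervals have total mass above $\lambda$, so there are at most $2/\lambda+1\le3/\lambda$ intervals. Their candidates form a selection $W$, and
$$1-\|W^Tu\|^2=\sum_I\mu(I)\sin^2\angle(w_I,u_I).$$

Singletons contribute nothing. Intervals with $\mu(I)<\alpha^2\lambda$ contribute at most $3\alpha^2$ in total. Those with $U<\alpha^2$ contribute at most $\alpha^2$.

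For every other interval, $\rho\le1/4$. Lemma 5 gives $\Phi(A)_I=u_I\phi^T+E$ with
$$
\frac{\|E\|_F}{\|u_I\|\|\phi\|}\le\frac{q^2\lambda}{\alpha^4}+\frac{4q^5\Lambda^2\nu}{\alpha^8}\le2\alpha^2.
$$
Put $Z=X^{(0)}/\sqrt p$. By the first bound in (7) and Markov's inequality, with probability at least $1-2\alpha^2$,
$$\|Z^T\phi\|^2\ge\|\phi\|^2/2\qquad\text{and}\qquad\|EZ\|_F\le\|E\|_F/\alpha.$$
Lemma 1 then gives $\sin^2\angle(w_I,u_I)\le32\alpha^2$.

Altogether $\mathbb E[1-\|W^Tu\|^2]\le38\alpha^2$. Markov's inequality and Lemma 4 bound the failure probability by $40\alpha\le\epsilon$.

The vectors $y[k][t]$ are stored only while time step $t$ is in progress, and at most $L+1$ steps are in progress at once. The algorithm therefore keeps $O(pq(m+L))$ integers of $O(q\log(mn))$ bits each.

Finally, the objective of STITCH is additive over disjoint intervals. A dynamic program with $O(mQ)$ cells maximizes it, recomputing candidates from $X$ as needed. Inverse polynomial precision suffices for this last stage, so it also fits in $\tilde O(m)$ bits. ∎

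## 5. CONCLUSIONS

Asynchrony changes which correlations can be found in small memory, even when every stream arrives in order. With unrestricted lag, $n=m$ and $g\le m^{0.24}$ equal sites, the spectral ratio needed for near-linear memory is $g$ up to logarithmic factors. This is the ratio at which it suffices to analyze the sites separately. Without overtaking, a polylogarithmic ratio suffices for any number of sites, in memory $\tilde O(m+L)$.

Several questions remain. For $C\log^2(mn)\le R\le cg$ and $R\le L\le m/R$, our bounds place the memory between about $mL/R^3$ and $mL/R$. The lower bound concerns the eigenvector in one pass, and does not cover several passes or estimation of the eigenvalue alone. The algorithms do not yet handle several eigenvectors or sliding windows.
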